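# A sharp threshold between convex and universal line searches for a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the function that a primal–dual interior-point algorithm for linear optimization minimizes in its line search. We take the trigonometric kernel function of Li and Zhang (2015) and replace its coefficient 1/8 by $\kappa\in(0,1/8]$. For $\kappa\le1/(3\pi)$, every line search is convex. For $\kappa>1/(3\pi)$, which includes the published kernel, the line search is universal: after rescaling, it can approximate any continuous function on a compact interval of positive step sizes. This happens at the second inner iteration, on problems with at most two equality constraints, for algorithm parameters that depend on the target function. Nevertheless, the large-update bound $O(n^{2/3}\log(n/\varepsilon))$ holds whichever local minimizer in $(0,1]$ is taken as the step size.

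*Keywords:* Linear optimization; Kernel function; Interior-point algorithm; Line search; Polynomial complexity

## 1. Introduction

Line searches have accompanied interior-point methods (IPMs) for linear optimization (LO) almost since the work of Karmarkar [6]. For the classical merit functions they are well understood. Todd and Burrell [13] showed that Karmarkar's potential function is unimodal along the search line. The logarithmic barrier function is convex, and Murray and Wright [9] designed line searches for it.

Peng et al. [11] and Bai et al. [1] replaced the logarithmic barrier by barriers built from other kernel functions, and reached the large-update bound $O(\sqrt n\log n\log(n/\varepsilon))$. Trigonometric kernels were then studied by El Ghami et al. [3] and Peyghami et al. [12]. Li and Zhang [8] gave the bound $O(n^{2/3}\log(n/\varepsilon))$ for the member $\kappa=1/8$ of the family

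$$\psi_\kappa(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}{2}+\kappa\tan^2h(t),\qquad h(t)=\frac{\pi(1-t)}{4t+2}.\tag{1}$$

The standard analysis works with a convex majorant of the line search function. As far as we know, the shape of the function itself has not been determined. We ask how many local minimizers it can have, and whether it matters which one is found.

For $0<\kappa\le1/8$ we obtain the following answers.

- If $\kappa\le1/(3\pi)\approx0.106$, every line search function is convex. This follows from a necessary and sufficient condition that applies to all kernels (Theorem 5.1). Whenever the condition fails, optimizing the step sizes of several given directions is NP-hard (Proposition 5.3).
- If $\kappa>1/(3\pi)$, the line search along the algorithm's own direction can approximate any continuous function, up to rescaling. It can therefore have arbitrarily many local minimizers. This is our main result (Theorem 5.7). The examples are runs from the standard starting point, with update and threshold parameters chosen for the target function.
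- In both cases, any local minimizer in $(0,1]$ is good enough for the bound $O(n^{2/3}\log(n/\varepsilon))$ (Theorem 6.3).

The inequalities $\psi''>1$ and $\psi'''<0$ stated in [8, Lemma 4.2] would place the published kernel in the convex case. Both fail for large $t$ (Remark 2). Our proof of the iteration bound uses neither.

The convex case rests on the linearity of the duality gap and the concavity of $\sqrt{xs}$. The same facts underlie Nesterov's parabolic target space [10]. Hiai [5] studied joint convexity of functions of $\sqrt{xs}$, and of their matrix versions, on the whole cone. We know of no precedent for the universal case.

Sections 2 and 3 fix the notation and describe the algorithm. Section 4 gives the properties of $\psi_\kappa$. The line search is analyzed in Section 5, and the iteration bound is proved in Section 6.

## 2. Preliminaries

We consider the pair

$$(P)\ \ \min\{c^Tx:Ax=b,\ x\ge0\},\qquad(D)\ \ \max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$

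where $A\in\mathbb R^{m\times n}$ has full row rank. Since $s$ determines $y$, we omit $y$. Operations on vectors are componentwise, and $e$ is the all-one vector. A direction $(\Delta x,\Delta s)$ is *feasible* if $\Delta x$ lies in the null space of $A$ and $\Delta s$ in its row space. In that case $\Delta x^T\Delta s=0$.

A *kernel function* is a function $\psi\in C^2(0,\infty)$ with $\psi''>0$ and $\psi(1)=\psi'(1)=0$. For a strictly feasible pair $(x,s)$ and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad\Psi=\sum_i\psi(v_i),\qquad d_x=v\Delta x/x,\qquad d_s=v\Delta s/s.$$

The *search direction* is the unique feasible direction with

$$d_x+d_s=-\psi'(v).\tag{2}$$

We also write $\phi(w)=\psi(\sqrt w)$, so that

$$\phi'(t^2)=\frac{\psi'(t)}{2t},\qquad\phi''(t^2)=\frac{t\psi''(t)-\psi'(t)}{4t^3}.\tag{3}$$

All our examples are turned into LO problems by the following lemma.

**Lemma 2.1.** *Let $x,s>0$, and let $U$ and $W\ne\{0\}$ be orthogonal subspaces of $\mathbb R^n$. There is an LO problem with $\dim W$ equality constraints for which $(x,s)$ is strictly feasible and every element of $U\times W$ is a feasible direction.*

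**Proof.** Let the rows of $A$ be a basis of $W$, and take $b=Ax$ and $c=s$. □

## 3. The generic algorithm and its line search

The algorithm of [8] is summarized in Fig. 1. It assumes that $x=s=e$ is feasible.

```
Algorithm 1
Parameters: a kernel ψ;  τ > 0;  0 < θ < 1;  0 < ε < 1.
Start from x = s = e and μ = 1.
As long as nμ > ε:
    multiply μ by 1 − θ and recompute v;
    as long as Ψ > τ:                      (inner iteration)
        compute the search direction and choose a step size α;
        move to (x + αΔx, s + αΔs) and recompute v.
```

**Fig. 1.** The kernel-based algorithm.

A step size $\alpha\ge0$ is *feasible* if it keeps $x$ and $s$ positive. The *line search function* $f(\alpha)$ is the value of $\Psi$ after such a step. With $\beta=d_xd_s$, it follows from (2) that

$$f(\alpha)=\sum_i\phi(w_i(\alpha)),\qquad w_i(\alpha)=v_i^2-\alpha v_i\psi'(v_i)+\alpha^2\beta_i.\tag{4}$$

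The step $\alpha$ is feasible exactly when all $w_i$ are positive on $[0,\alpha]$. The vectors $v$ and $\beta$ satisfy

$$v>0,\qquad\sum_i\beta_i=0,\qquad4\beta_i\le\psi'(v_i)^2\ \text{ for all }i.\tag{5}$$

We call any pair $(v,\beta)$ satisfying (5) *admissible*, and define its function $f$ and its feasible steps through (4).

**Remark 1.** We speak of a large-update method when $\theta$ is independent of $n$ and $\tau=O(n)$. Unless a cap is mentioned, the line search ranges over all feasible steps.

**Lemma 3.1.** *For a feasible direction, put $p=(d_x+d_s)/2$ and $q=(d_x-d_s)/2$. Then $\|p\|=\|q\|$, and the second derivative of $\Psi$ in this direction is*

$$\sum_i\psi''(v_i)p_i^2-\sum_i\frac{\psi'(v_i)}{v_i}q_i^2.\tag{6}$$

**Proof.** We have $\|p\|^2-\|q\|^2=d_x^Td_s=0$. A step $\alpha$ changes $v_i$ into $\sqrt{(v_i+\alpha p_i)^2-\alpha^2q_i^2}$. The first two derivatives of this expression at $\alpha=0$ are $p_i$ and $-q_i^2/v_i$. The chain rule gives (6). □

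## 4. The kernel functions and their properties

In this section $\psi=\psi_\kappa$ with $0<\kappa\le1/8$. We rewrite (1) as

$$\psi(t)=\frac{t^2-1}2+g(t),\qquad g(t)=\frac12\Big(\frac1t-t\Big)+\kappa H(t),\qquad H=\tan^2h.$$

With $r=t+1/2$ we have

$$h=-\frac\pi4+\frac{3\pi}{8r}=\frac\pi2-\frac{3\pi t}{4r},\qquad h'=-\frac{3\pi}{8r^2},\qquad h''=\frac{3\pi}{4r^3},$$

$$H'=2h'(1+H)\tan h,\qquad H''=2(1+H)\big[h''\tan h+h'^2(1+3H)\big].$$

Since $\tan h\ge0$ for $t\le1$ and $-1<\tan h<0$ for $t>1$, we obtain

$$H'\le0<H''\quad(t\le1),\qquad 0<H'<\frac{3\pi}{2r^2},\quad H''>-\frac{3\pi}{r^3}\quad(t>1).\tag{7}$$

The two expressions for $h$ also give

$$g(t)=\frac{4\kappa}{9\pi^2t^2}+O(t^{-1})\qquad(t\to0),\tag{8}$$

$$g(t)=-\frac t2+\kappa+\frac{1-3\pi\kappa}{2t}+O(t^{-2})\qquad(t\to\infty).\tag{9}$$

Both are convergent Laurent expansions, so they may be differentiated term by term.

**Remark 2.** By (9), as $t\to\infty$,

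$$\psi''(t)=1-\frac{3\pi\kappa-1}{t^3}+O(t^{-4}),\qquad\psi'''(t)=\frac{3(3\pi\kappa-1)}{t^4}+O(t^{-5}).$$

Since $3\pi/8>1$, parts (i) and (iv) of [8, Lemma 4.2] are false for large $t$. We therefore prove all the inequalities that we need.

**Lemma 4.1.** *The following statements hold.*

(i) *$\psi'(t)\le t-2/5$ and $\psi''(t)>1-4\cdot10^{-5}$ for all $t>0$. If $\kappa\le1/(3\pi)$, then $\psi''(t)>1$.*

(ii) *$t\psi''(t)-\psi'(t)>0$ for all $t>0$.*

(iii) *$t\psi'(t)\le1.1\,(t^2-1)$ for $t\ge1$.*

(iv) *$-t\psi'(t)\le1.1\,(2\psi(t)+1-t^2)$ for $0<t\le1$.*

*In particular, $\psi$ is a kernel function, $\phi''>0$ and $\phi'<1/2$.*

**Proof.** We have $g'=-\frac12-\frac1{2t^2}+\kappa H'$ and $g''=t^{-3}+\kappa H''$. For $t\le1$, (7) gives $g'\le-1$ and $g''>0$, which proves (i) and (ii) there.

Let $t>1$. By (7),

$$g'<-\frac12+\Big(\frac{3\pi}{16}-\frac12\Big)t^{-2}<-\frac25,\qquad g''>t^{-3}-3\pi\kappa r^{-3}.$$

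The last expression is positive if $3\pi\kappa\le1$. In general, convexity gives $t^{-3}\ge r^{-3}+\frac32r^{-4}$, so $g''>-0.18r^{-3}+1.5r^{-4}$. This bound is smallest at $r=100/9$, where it exceeds $-4\cdot10^{-5}$. This proves (i). Part (ii) follows from

$$t\psi''-\psi'=tg''-g'>\frac12+\Big(\frac32-\frac{9\pi}{16}\Big)t^{-2}>0.$$

For (iii), note that $t\psi'\le t^2-1+\kappa tH'$. For $t\ge1$ we have $|\tan h|\le4|h|/\pi=(t-1)/r$ and $t/r^3\le8/27$. Hence

$$\kappa tH'\le\frac{3\pi t}{16r^3}(t-1)\le\frac\pi{18}(t-1)\le0.1\,(t^2-1).$$

For (iv), let $t\le1$ and put $a=t|h'|\tan h$. From $\tan h\le(\pi/2-h)^{-1}$ we get $a\le1/(2r)\le1$. From $\sin h\le h$ and $\cos h\ge1-2h/\pi$ we get $\tan h\le\pi(1-t)/(6t)$. Since $t|h'|\le3\pi/16$, this yields $a\le\pi^2(1-t)/(32t)$. Therefore

$$-\kappa tH'=2\kappa a+2\kappa aH\le0.1\,(1/t-t)+2\kappa H.$$

Also $-t^2+\frac t2+\frac1{2t}\le\frac1t-t$, because the difference is $(1-t)^2(1+2t)/(2t)$. Adding the two inequalities gives $-t\psi'\le2.2\,g$, which is (iv). □

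**Lemma 4.2.** *Put $L(t)=1+t^{-4}$ and $w^*=\min\{1,4w\}$. There is a constant $C\ge1$, depending only on $\kappa$, such that for all $t,w>0$:*

(i) *$|\phi'(w)|\le C(1+w^{3/2})\phi''(w)$;*

(ii) *$\phi(w)\le C(\phi(w)-\phi(w^*))$ and $|\phi'(w)|\,|w-w^*|\le C\phi(w)$;*

(iii) *$\psi\le C\psi'^2$, $\ \psi'^2\le CL\psi$, $\ \psi''+|\psi'|/t\le CL$ and $L\le C(1+|\psi'|^{4/3})$.*

**Proof.** In each inequality, the ratio of the left side to the right side extends continuously to $(0,\infty)$. This uses Lemma 4.1 and, at the point 1, the fact that $\psi$ has a zero of order exactly two. It remains to check that the ratios are bounded at both ends.

By (8), near 0 the functions $\psi,|\psi'|,\psi''$ have exact orders $t^{-2},t^{-3},t^{-4}$. The functions $\phi,|\phi'|,\phi''$ have exact orders $w^{-1},w^{-2},w^{-3}$, and $\phi(4w)/\phi(w)\to1/4$. By (9) and (3), the corresponding orders at infinity are $t^2,t,1$ and $w,1,w^{-3/2}$. Hence every ratio is bounded. □

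## 5. Analysis of the line search

### 5.1. The convex case

**Theorem 5.1.** *For any kernel function $\psi$, the following are equivalent.*

(a) *$\psi'(t)/t\le\psi''(u)$ for all $t,u>0$.*

(b) *For every LO problem and every $\mu>0$, $\Psi$ is a convex function of the strictly feasible pair $(x,s)$.*

(c) *For every LO problem, every $\mu>0$ and every strictly feasible pair, the line search function is convex.*

**Proof.** Under (a), expression (6) is nonnegative because $\|p\|=\|q\|$. This gives (b), and (b) implies (c).

Suppose that $\psi''(u)<\psi'(t)/t$. By continuity we may assume $u\ne1$. Take $\mu=1$ and

$$x=s=v=(u,\dots,u,t),\qquad p=-\psi'(v)/2,\qquad q=(0,\dots,0,\|p\|).$$

By Lemma 2.1, $(p+q,p-q)$ is the search direction of some LO problem. By (6),

$$f''(0)=\frac{n-1}4\,\psi'(u)^2\Big(\psi''(u)-\frac{\psi'(t)}t\Big)+O(1),$$

which is negative for large $n$. So (c) fails. □

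**Corollary 5.2.** (i) *Conditions (a)–(c) hold for every kernel $\psi\in C^3$ with $\psi'''<0$ on $(0,\infty)$ and $t\psi''-\psi'>0$ on $(1,\infty)$.*

(ii) *For $0<\kappa\le1/8$, they hold for $\psi_\kappa$ if and only if $\kappa\le1/(3\pi)$.*

**Proof.** (i) The function $\psi''$ decreases to a limit $a\ge0$. The function $\psi'(t)/t$ is negative on $(0,1)$ and increases to the same limit on $[1,\infty)$. Hence $\psi'(t)/t\le a\le\psi''(u)$.

(ii) By Lemma 4.1(i) and (9), $\sup_t\psi'(t)/t=1$. So (a) says that $\psi''\ge1$. Now apply Lemma 4.1(i) and Remark 2. □

Both hypotheses in (i) are among the conditions studied in [1]. Condition (a) also matters when several directions are combined with separate weights, as in [2]. If it holds, minimizing $\Psi$ over the weights is a convex problem. Otherwise we have the following result.

**Proposition 5.3.** *Let $\psi$ be a kernel that violates (a), and let $\mu=1$. For some constant $\delta_0>0$, the following task is NP-hard. Given a rational LO problem, a strictly feasible pair and $k$ feasible directions, such that all weights $\alpha\in[0,1]^k$ preserve strict feasibility, find weights in $[0,1]^k$ that minimize $\Psi$ to within $\delta_0$.*

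**Proof.** Choose rational $u,t$ with $\psi''(u)<\psi'(t)/t$. The even function

$$E(z)=\psi(u+z)+\psi(u-z)+2\psi\big(\sqrt{t^2-z^2}\big)$$

has $E''(0)<0$. Fix a rational $\rho\in(0,\min\{u,t\})$ with $E''<0$ on $[-\rho,\rho]$, and put $2\delta_0=E(0)-E(\rho)>0$.

Take a graph on $\{1,\dots,k\}$ with $N\ge1$ edges. Give each edge $ij$ four coordinates

$$x=(u+z,u-z,t+z,t-z),\qquad s=(u+z,u-z,t-z,t+z),\qquad z=\rho(\alpha_i-\alpha_j).$$

Since $(1,-1,1,-1)\perp(1,-1,-1,1)$, Lemma 2.1 turns these data into an instance of polynomial size. Let $D(\alpha)=\sum_{ij}|\alpha_i-\alpha_j|$. By concavity of $E$,

$$\Psi\ge NE(0)-2\delta_0D(\alpha),$$

with equality on $\{0,1\}^k$. The maximum $D^*$ of the convex function $D$ on the cube is the size of a maximum cut. Any $\delta_0$-minimizer therefore satisfies $D^*-\frac12\le D(\alpha)\le D^*$, and so determines $D^*$. Computing $D^*$ is NP-hard [4]. □

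### 5.2. The universal case

Now let $\psi=\psi_\kappa$ with $1/(3\pi)<\kappa\le1/8$, and fix a compact interval $J\subset(0,\infty)$. We first show that a certain cone of functions is dense in $C(J)$. We then approximate its elements by admissible pairs, and finally make the algorithm reach these pairs.

The first lemma produces monomials by expanding in a parameter. This device is standard in approximation theory; see, e.g., [7]. Here only nonnegative combinations are available, so each monomial must be produced with both signs.

**Lemma 5.4.** *The closed convex cone $\mathcal K\subseteq C(J)$ generated by the affine functions and the functions $g\big(\sqrt{Pz+Qz^2}\big)$, $P,Q>0$, is all of $C(J)$.*

**Proof.** Put $u_K(z)=\sqrt{z^2+Kz}$. Then $g(\rho u_K)\in\mathcal K$ for all $\rho>0$ and $K\ge0$, the case $K=0$ following by closedness. By (8) and (9), uniformly on $J$,

$$\rho^{-1}g(\rho u_K)\to-\frac{u_K}2\quad(\rho\to\infty),\qquad\rho^2g(\rho u_K)\to\frac{4\kappa}{9\pi^2u_K^2}\quad(\rho\to0),$$

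$$\rho\Big(g(\rho z)+\frac{\rho z}2-\kappa\Big)\to-\frac{3\pi\kappa-1}{2z}\quad(\rho\to\infty).$$

Hence $-u_K$, $u_K^{-2}$ and $-1/z$ belong to $\mathcal K$. The last of these uses $\kappa>1/(3\pi)$.

The closed subspace $\mathcal L=\mathcal K\cap(-\mathcal K)$ contains $z$ and $1$. Let $k\ge1$, and suppose that it contains $z,1,\dots,z^{-(k-1)}$. For small $K$, uniformly on $J$,

$$-u_K=-\sum_{j\ge0}\binom{1/2}{j}K^jz^{1-j},\qquad u_K^{-2}=\sum_{j\ge0}(-K)^jz^{-2-j}.$$

In the first series, the terms with $j\le k$ lie in $\mathcal L$. Remove them, divide by $K^{k+1}$ and let $K\to0$. Since $\binom{1/2}{k+1}$ has sign $(-1)^k$, we obtain $(-1)^{k+1}z^{-k}\in\mathcal K$.

For $k=1$ we already have the opposite sign. For $k\ge2$, remove the terms with $j<k-2$ from the second series, divide by $K^{k-2}$ and let $K\to0$. This gives $(-1)^kz^{-k}\in\mathcal K$.

Thus $z^{-k}\in\mathcal L$. By induction, $\mathcal L$ contains all polynomials in $1/z$. These are dense in $C(J)$ by the Weierstrass theorem. □

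**Lemma 5.5.** *For every $F\in C(J)$ and $\delta>0$, there are an admissible pair with $v\ne e$ and numbers $\eta,M>0$, $f_0\in\mathbb R$, such that all steps in $\eta J$ are feasible and less than 1, and*

$$\Big|\frac{f(\eta z)-f_0}M-F(z)\Big|<\delta\qquad(z\in J).\tag{10}$$

**Proof.** Approximate $F$ by Lemma 5.4, using rational coefficients. Multiply by a common denominator $M\ge1$ and repeat terms as needed. We obtain

$$G(z)=\ell z+\sum_{j=1}^kg\Big(\sqrt{P_jz+Q_jz^2}\Big),\qquad P_j,Q_j>0,$$

such that $G/M$ is within $\delta/4$ of $F$, up to an additive constant.

We need $\nu:=\frac12\sum_jP_j-\ell$ to be positive. By (9),

$$g\Big(\sqrt{2\rho z+\rho^2z^2}\Big)+\frac{\rho z}2\to\kappa-\frac12\qquad(\rho\to\infty)$$

uniformly on $J$. Adding the left side to $G$ increases $\nu$ by $\rho/2$. For large $\rho$ we thus have $\nu>0$, and $G/M$ is within $\delta/2$ of $F$, up to a constant.

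Put $Q=\sum_jQ_j$. For $T>1$ and a large integer $N$, let $\eta=2\nu/(NT\psi'(T))$. We use two groups of coordinates.

- For $j\le k$, choose $v_j\in(0,1)$ with $-\eta v_j\psi'(v_j)=P_j$, and put $\beta_j=Q_j/\eta^2$. Such a $v_j$ exists by (8), and $v_j\to0$ as $N\to\infty$.
- For $N$ further coordinates, put $v_i=T$ and $\beta_i=-Q/(N\eta^2)$.

The entries of $\beta$ sum to zero. For $j\le k$, the last condition in (5) reads $4Q_jv_j^2\le P_j^2$, which holds for large $N$. So the pair is admissible. In the two groups, respectively,

$$w_j(\eta z)=v_j^2+P_jz+Q_jz^2,\qquad w_i(\eta z)=T^2-\frac{2\nu z+Qz^2}N.$$

For large $N$ these are positive on $[0,\max J]$, and $\eta\max J<1$. As $N\to\infty$, the function $f(\eta z)-N\psi(T)$ converges uniformly on $J$ to

$$\sum_j\phi(P_jz+Q_jz^2)-\phi'(T^2)(2\nu z+Qz^2)=G(z)-\frac k2+\Big(\frac12-\phi'(T^2)\Big)(2\nu z+Qz^2).$$

By (3) and (9), $\phi'(T^2)\to1/2$ as $T\to\infty$. Choosing first $T$ and then $N$ large proves (10). □

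**Lemma 5.6.** *Let $(v,\beta)$ be an admissible pair with $v\ne e$ and function $f$. Let $\alpha_0$ be a feasible step and $\delta>0$. Then there are $\theta\in(0,1)$ and $\gamma>0$ with the following property. For infinitely many $n$, there is an LO problem with $n$ variables and at most two equality constraints on which Algorithm 1, with any $\tau\in(0,\gamma n]$, behaves as follows.*

(i) *The first line search function is strictly convex, and its minimizer is at most $8/7$.*

(ii) *If this minimizer is taken, a second inner iteration follows. Its line search function is a positive multiple of a function within $\delta$ of $f$ on $[0,\alpha_0]$.*

**Proof.** Let $V=\max\{2,\max_iv_i\}$. With $C$ from Lemma 4.2, choose $R\ge4V$ such that

$$R^4>8CV^2(1+R^3),\tag{11}$$

and put $\theta=1-R^{-2}$. We multiply $x$ and $s$ by $R$ and $\mu$ by $R^2$, which does not change $v$. The first inner iteration then starts from $x=s=Re$ with $\mu=1$.

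*Step 1: padding.* Append $N$ coordinates with $v_i=1+\zeta$ and $\beta_i=0$, where $|\zeta|\le N^{-2/3}$. On $[0,\alpha_0]$ they have $w_i=1+O(N^{-2/3})$, so together they change $f$ by $O(N^{-1/3})$. Let $\omega$ be the mean of the $v_i^2$ in the enlarged vector, and consider the equation

$$\sum_i(R^2+\omega-2v_i^2)\,\phi'(v_i^2)=0.\tag{12}$$

All the weights $R^2+\omega-2v_i^2$ lie in $[R^2/2,2R^2]$, so the old coordinates contribute $O(1)$. At $\zeta=\pm N^{-2/3}$, the new coordinates contribute a term of exact order $N^{1/3}$ with the sign of $\zeta$. Hence, for large $N$, some $\zeta$ solves (12) and changes $f$ by less than $\delta$. Fix such $N$ and $\zeta$.

*Step 2: the problem.* Put $\sigma=R+\omega/R$. Let $x_i,s_i$ be the roots of $\xi^2-\sigma\xi+v_i^2$, which are real and positive since $\sigma>2V$. Let $d_{x,i},d_{s,i}$ be the roots of $\xi^2+\psi'(v_i)\xi+\beta_i$, which are real by (5). Replace each coordinate by four copies, one for each way of ordering these two pairs of roots. Define

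$$X=x-Re,\qquad S=s-Re,\qquad\Delta x=xd_x/v,\qquad\Delta s=sd_s/v.$$

Then $X_iS_i=v_i^2-\omega$ and $\Delta x_i\Delta s_i=\beta_i$, so $X^TS=\Delta x^T\Delta s=0$. Moreover, $X_i\Delta s_i=(v_i^2-Rs_i)d_{s,i}/v_i$. The sum of this quantity over the four copies of a coordinate is

$$(R\sigma-2v_i^2)\frac{\psi'(v_i)}{v_i}=2(R^2+\omega-2v_i^2)\phi'(v_i^2).$$

So (12) gives $X^T\Delta s=0$, and by symmetry $S^T\Delta x=0$. Apply Lemma 2.1 at $(Re,Re)$ with $U=\operatorname{span}\{X,\Delta x\}$ and $W=\operatorname{span}\{S,\Delta s\}$.

*Step 3: the first iteration.* We have

$$X+S=-\alpha_1\psi'(R)e,\qquad\alpha_1=\frac{R-\omega/R}{\psi'(R)}.$$

By (2), the first search direction is $(X,S)/\alpha_1$. By (7), $\psi'(R)\ge R-1$. Since $R\ge8$, we get $0<\alpha_1\le8/7$.

At the point $(Re+\lambda X,Re+\lambda S)$, the products of the variables are

$$\bar w_i(\lambda)=R^2-\lambda(R^2-\omega)+\lambda^2(v_i^2-\omega).$$

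For a feasible step their mean is positive, which forces $\lambda<2$. Hence $\bar w_i'\le-R^2+5V^2\le-R^2/2$ and $\bar w_i\le R^2$. By Lemma 4.2(i) and (11),

$$\frac{d^2}{d\lambda^2}\phi(\bar w_i)\ge\phi''(\bar w_i)\Big(\frac{R^4}4-2CV^2(1+R^3)\Big)>0.$$

Finally, $\bar w_i(1)=v_i^2$ and $\bar w_i'(1)=-(R^2+\omega-2v_i^2)$. So $\lambda=1$ is stationary by (12). This proves (i), and the minimizing step leads to $(x,s)$.

*Step 4: the second iteration.* At $(x,s)$ the direction $(\Delta x,\Delta s)$ is feasible and satisfies (2). Its line search function is four times the padded function of Step 1.

Repeating all coordinates the same number of times preserves the construction, with the same $\theta$. This gives infinitely many $n$. At $(x,s)$ we have $\Psi=2\gamma n$ for some $\gamma>0$ independent of the number of repetitions, and $\Psi$ is larger at the starting point. So both inner iterations are executed when $\tau\le\gamma n$. □

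**Theorem 5.7.** *Let $1/(3\pi)<\kappa\le1/8$. Let $F$ be continuous on a compact interval $J\subset(0,\infty)$, and let $\delta>0$. There are $\theta\in(0,1)$, $\gamma>0$ and $\eta>0$, with $\eta J\subset(0,1)$, such that the following holds for infinitely many $n$.*

*For some LO problem with $n$ variables and at most two equality constraints, Algorithm 1 with kernel $\psi_\kappa$, parameter $\theta$, any $\tau\in(0,\gamma n]$ and exact line search performs a second inner iteration. The line search function of that iteration satisfies (10) for some $M>0$ and $f_0\in\mathbb R$.*

*In particular, the line search function can have arbitrarily many strict local minimizers in $(0,1)$.*

**Proof.** Apply Lemma 5.5 with tolerance $\delta/2$. Then apply Lemma 5.6 with $\alpha_0=\eta\max J$ and tolerance $M\delta/2$, and absorb the positive multiple into $M$ and $f_0$.

For the last statement, take $J=[1,2]$, $F(z)=\cos2\pi kz$ and $\delta=1/2$. Divide $J$ into $k$ equal intervals. On each of them, $f(\eta z)$ is smaller at the midpoint than at both ends, so it has an interior local minimizer. These minimizers are strict because $f$ is analytic and not constant. □

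**Remark 3.** The examples are necessarily extreme. By Lemma 4.1(i), expression (6) is nonnegative wherever all $v_i\le10^4$. Negative curvature therefore requires $\Psi>\psi(10^4)>4\cdot10^7$. We do not expect it to appear on ordinary test problems.

## 6. Complexity with arbitrary local minimizers

Let $\psi=\psi_\kappa$ with $0<\kappa\le1/8$. When $f$ is not convex, it is not evident that a local minimizer satisfies even $f(\alpha)<f(0)$. The next lemma gives a quantitative decrease. The positive constants $c_1,c_2,c_3$ depend only on $\kappa$.

**Lemma 6.1.** *If $\alpha\in(0,3/2]$ is feasible and $f'(\alpha)\le0$, then*

$$f(0)-f(\alpha)\ge c_1\sum_i\min\{\alpha\psi'(v_i)^2,\ \psi(v_i)\}.$$

**Proof.** Fix $i$ and write $t=v_i$, $w=t^2$, $\hat w=w_i(\alpha)$ and $\lambda=\phi'(\hat w)$. By (3) and (4), $\frac\alpha2w_i'(\alpha)=\hat w-w+\alpha w\phi'(w)$. Hence

$$f(0)-f(\alpha)\ge f(0)-f(\alpha)+\frac\alpha2f'(\alpha)=\sum_i\Gamma_i,$$

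where $\Gamma_i=\phi(w)-\phi(\hat w)+\lambda(\hat w-w)+\alpha w\lambda\phi'(w)$. Since $\phi$ is convex, for every $y>0$,

$$\Gamma_i\ge\phi(w)-\phi(y)+\lambda(y-w)+\alpha w\lambda\phi'(w).\tag{13}$$

*Case 1: $\lambda\phi'(w)<0$.* Take $y=1$. As $\phi'(w)$ has the sign of $w-1$,

$$\Gamma_i\ge\psi(t)+|\lambda|\Big(|t^2-1|-\frac34t|\psi'(t)|\Big).$$

If $t>1$, the bracket is nonnegative by Lemma 4.1(iii). If $t<1$, it is at least $-1.65\,\psi(t)$ by Lemma 4.1(iv), and $0<\lambda<1/2$. In both situations $\Gamma_i\ge0.175\,\psi(t)$.

*Case 2: $\lambda\phi'(w)\ge0$ and $|\lambda|\ge|\phi'(w)|/(2C^2)$.* Taking $y=w$ in (13) gives $\Gamma_i\ge\alpha\psi'(t)^2/(8C^2)$.

*Case 3: $\lambda\phi'(w)\ge0$ and $|\lambda|<|\phi'(w)|/(2C^2)$.* Take $y=w^*$. Lemma 4.2(ii) gives $\Gamma_i\ge\phi(w)/C-\phi(w)/(2C)=\psi(t)/(2C)$. □

The next lemma is the usual default step estimate [1,11], derived here from (6).

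**Lemma 6.2.** *Let $\Psi\ge1$ and $\Lambda=\|\psi'(v)\|$. If $c_2$ is small enough, then $\tilde\alpha=c_2\Lambda^{-4/3}$ is feasible and*

$$\tilde\alpha\le1,\qquad\tilde\alpha\psi'(v_i)^2\le\psi(v_i)\ \text{ for all }i,\qquad f'\le-\Lambda^2/4\ \text{ on }[0,\tilde\alpha].$$

**Proof.** We use Lemma 4.2(iii) throughout. It gives $C\Lambda^2\ge\Psi\ge1$, and then $L(v_{\min})=O(\Lambda^{4/3})$. The first two inequalities follow for small $c_2$.

We also have $v_{\min}^{-1}=O(\Lambda^{1/3})$, so we may assume $\tilde\alpha\Lambda\le v_{\min}/2$. Recall that $\|d_x\|^2+\|d_s\|^2=\Lambda^2$. For $\alpha\le\tilde\alpha$, both $v_i+\alpha d_{x,i}$ and $v_i+\alpha d_{s,i}$ therefore lie in $[v_i/2,3v_i/2]$. So the step is feasible, each $v_i$ is at worst halved, and the entries of $d_x,d_s$, rescaled at the new point, grow by a factor of at most $\sqrt3$. By (6),

$$f''(\alpha)=O\big(L(v_{\min})\Lambda^2\big)=O(\Lambda^{10/3}).$$

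Since $f'(0)=-\Lambda^2/2$, the third inequality holds for small $c_2$. □

**Theorem 6.3.** *Fix $0<\kappa\le1/8$, $\theta\in(0,1)$ and $\bar\alpha\in[1,3/2]$, and let $1\le\tau=O(n)$. Suppose that each step size in Algorithm 1 with kernel $\psi_\kappa$ is an arbitrary local minimizer of $f$ on the set of feasible steps in $(0,\bar\alpha]$. Then the total number of inner iterations is*

$$O\big(n^{2/3}\log(n/\varepsilon)\big).$$

**Proof.** A local minimizer exists, because $f'(0)<0$ and $f$ tends to infinity at the boundary of the feasible region. It satisfies either $f'(\alpha)=0$, or $\alpha=\bar\alpha$ and $f'(\alpha)\le0$. In both cases $\alpha\ge\tilde\alpha$ by Lemma 6.2. Lemmas 6.1 and 6.2 now give

$$f(0)-f(\alpha)\ge c_1\tilde\alpha\Lambda^2=c_1c_2\Lambda^{2/3}\ge c_3\Psi^{1/3}.$$

By concavity of $t^{2/3}$, each inner iteration lowers $\Psi^{2/3}$ by at least $2c_3/3$.

By (8) and (9), the ratio $\psi(t/\sqrt{1-\theta})/(1+\psi(t))$ is bounded on $(0,\infty)$. Hence $\Psi=O(n+\tau)=O(n)$ after each update of $\mu$, and $O(n^{2/3})$ inner iterations follow it. There are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ updates. □

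By Lemma 6.2, the step $\tilde\alpha$ lowers $\Psi$ by at least $\tilde\alpha\Lambda^2/4$, so it gives the same bound. The order of complexity claimed in [8] is thus correct in spite of Remark 2.

## 7. Concluding remarks

For the family (1) with $0<\kappa\le1/8$, the line search changes from convex to universal as $\kappa$ passes $1/(3\pi)$. The proof of universality uses three features of the kernel: its double pole at zero, its linear term at infinity, and the negative coefficient of $1/t$ in (9).

In Theorem 5.7, the parameters $\theta$ and $\gamma$ depend on the target function, and the first step may slightly exceed 1. We do not know whether arbitrarily many local minimizers occur in runs with prescribed parameters, such as $\theta=1/2$ and $\tau=n$.
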